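# Limits of Iterative Reconstruction from Random Samples of Multi-Band Signals

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Random sampling turns aliasing into white noise, which iterative filtering is meant to remove. Zandieh, Zareian, Azghani and Marvasti assert that each iteration divides the error power by ρ, the ratio of the sampling rate to the Landau rate. In this paper, we determine how far this factor can be improved for noiseless Poisson samples of a stationary Gaussian signal. We consider all estimators of order $k$, i.e., sums of terms that each involve at most $k$ samples. They include $k$ steps of any linear iteration whose filters and parameters are fixed in advance. For every flat spectrum and $0<z<\min(1,1/\rho)$, we prove that their best signal-to-noise ratios satisfy
$$\sum_{k\ge0} z^k\,\mathrm{SNR}_k\le\frac1{(1-z)(1-\rho z)}.$$
This bound is sharp: for explicit spectra with a growing number of bands, $\mathrm{SNR}_k$ tends to $1+\rho+\dots+\rho^k$. We also show that the original iteration diverges in mean square at every rate. Finally, for one flat band and $\rho\ge8$, the best convergence factor lies between $2/\rho$ and $2\sqrt2/\rho$, so the asserted factor is unattainable there.

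## I. Introduction

A multi-band signal may occupy a small part of its Nyquist range. Its total occupied bandwidth $L$, the Landau rate, is a lower limit for the rate of stable sampling [2]. Random sampling is an attractive way to approach this limit, since the sampler does not depend on the positions of the bands. The burden then falls on the reconstruction.

Let $\psi$ be a Poisson comb of rate $\lambda=\rho L$, and let $h$ be the ideal filter for the spectral support. Zandieh et al. [1], building on iterative methods for low-pass signals (see [3]), study the recursion
$$x^{k+1}=x^k+\lambda^{-1}\,h*\{\psi\,(x-x^k)\},\qquad x^0=0. \tag{1}$$
Their Theorem 2 states that (1) converges whenever $\rho>1$, and its proof gives the relative error $\rho^{-k}$. That proof treats the error $x-x^k$ as independent of $\psi$, which it is not after the first step. Two questions follow: can $\rho^{-k}$ be reached at all, and can a better algorithm beat it?

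Earlier work addresses particular operators. Poisson sets almost surely fail to be sets of stable sampling [4]. For one band, the moments of the operator in (1) are those of random Vandermonde matrices [5], [6], and their growth implicitly contains the divergence of (1) in that case. For matrices obeying the Marchenko–Pastur law, the optimal polynomial iterations are known. They use momentum and converge with the ratio of unknowns to equations [7], [8]. Recent lower bounds on the conditioning of sampling systems [9], [10] restrict the convergence estimates that are based on condition numbers. To our knowledge, there is no earlier lower bound on the speed of reconstruction that holds for every spectrum and allows arbitrary filters.

In this paper, we prove such a bound for Poisson sampling and show that it is sharp. The idea is to run a given estimator below the Landau rate, where it must fail. Its error at the two rates is compared through the Poisson form [12] of Hoeffding's decomposition [11]. Measuring an algorithm by its degree follows the low-degree approach to estimation [13]. One of our constructions deletes repeated samples from a Neumann series, a device familiar from higher-order influence functions [14]. Data-dependent thresholds, as in the IMAT algorithm of [1], need not have finite order and are outside the scope of our bounds.

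Section II defines the estimators and collects three lemmas. Section III contains the main bound and the examples that attain it. Section IV treats a fixed spectrum as $k$ grows. Section V gives numerical consequences, and Section VI lists what remains open.

## II. Theory of Order-$k$ Reconstruction

Let $x(t)=\int e^{2\pi ift}dX(f)$ be a zero-mean, circularly symmetric, stationary Gaussian signal with power spectral density $p$. Put
$$P=\int p,\qquad S=\{p>0\},\qquad L=|S|,\qquad 0<P,L<\infty.$$
Thus $L$ is the quantity $2B$ of [1], and $h(t)=\int_Se^{2\pi ift}df$. The spectrum is *flat* if $p=P/L$ on $S$. The sampling instants form a Poisson process of rate $\lambda=\rho L$, independent of $x$. The error of a linear estimator depends on the signal only through $p$, so for linear estimators the Gaussian assumption can be dropped.

*Definition:* An estimator of $x(0)$ has *order $k$* if it has the form
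$$\hat x=g_0+\sum_{j=1}^k\lambda^{-j}\sum_{t_1,\dots,t_j}^{\ne}g_j\big(t_1,x(t_1);\dots;t_j,x(t_j)\big). \tag{2}$$
The inner sum runs over tuples of distinct sampling instants. The $g_j$ are measurable functions, taken symmetric without loss of generality, with $(E|g_j|^2)^{1/2}\le C\prod_l(1+|t_l|)^{-2}$ for some $C$. They may be nonlinear and may depend on $p$ and $\lambda$. We write
$$\varepsilon_k=\inf E|x(0)-\hat x|^2,\qquad \mathrm{SNR}_k=P/\varepsilon_k .$$
Admitting mean-square limits of such estimators does not change $\varepsilon_k$.

To define an iteration on the whole line, we multiply $\psi$ by the window $w_T(t)=e^{-\pi t^2/T^2}$ and let $T\to\infty$. For each $T$, the iterate $x^k(0)$ has order $k$: expand it and group the terms according to which samples coincide. This remains true with relaxation, momentum, parallel branches, and different bounded impulse responses at each step, provided that these are chosen before the data are seen.

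Let $\nu=\psi/\lambda-1$. For a symmetric $d\in L^2(\mathbb R^j)$, let $I_j(d)$ be its multiple Wiener–Itô integral against $\nu(t_1)\cdots\nu(t_j)$, with the diagonals omitted. The following facts are standard [12, Chs. 12 and 18]. We apply them conditionally on $x$.

*Lemma 1:* Integrals of different orders are orthogonal, and $E|I_j(d)|^2=j!\lambda^{-j}E\|d\|^2$ for kernels $d$ depending on $x$. Every square-integrable function of $(x,\psi)$ is a sum of such integrals. The error of (2) is $\sum_{j\le k}I_j(d_j)$, where
$$d_j=\mathbf 1_{j=0}\,x(0)-\sum_{n=j}^k\binom nj\int g_n\,dt_{j+1}\cdots dt_n. \tag{3}$$
Hence
$$E|x(0)-\hat x|^2=\sum_{j=0}^k j!\,\lambda^{-j}E\|d_j\|^2. \tag{4}$$

The next lemma is a mean-square form of Landau's bound; compare [15].

*Lemma 2:* Every estimator of $x(0)$ from Poisson samples of rate $s$ has error at least
$$D(s)=\sup_{\tau>0}\Big(\int\min(p,\tau)\,df-\tau s\Big).$$
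We have $D(s)>0$ for $s<L$, and $D(s)\ge P(1-s/L)$ for a flat spectrum.

For a flat spectrum, $\varepsilon_k$ also has a description in the frequency domain. Let
$$\Omega_j=\{(f_0,\xi)\in\mathbb R\times\mathbb R^j:\ f_0-\xi_1-\dots-\xi_j\in S\}.$$
Here $f_0$ is an output frequency, and the $\xi_l$ are frequencies of the sampling noise.

*Lemma 3:* For a flat spectrum,
$$\varepsilon_k=\inf\ \frac PL\sum_{j=0}^k j!\,\lambda^{-j}\int_{\Omega_j}|r_j|^2. \tag{5}$$
The infimum is over functions $a_j(f_0;\xi)\in L^2(\mathbb R^{1+j})$, $0\le j<k$, that are symmetric in $\xi$. We set $a_k=0$, $r_0=1-a_0$, and
$$r_j(f_0;\xi)=-a_j(f_0;\xi)-\frac1j\sum_{l=1}^ja_{j-1}(f_0;\xi\setminus\xi_l),\qquad j\ge1. \tag{6}$$

Lemmas 2 and 3 are proved in the Appendix. Below, Sym denotes averaging over permutations of the time variables or of the $\xi_l$.

## III. The Limit on the Speed of Recovery

*Theorem 1:* For every spectral density $p$ as above and $0<z<\min(1,1/\rho)$,
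$$\sum_{k\ge0}z^k\,\mathrm{SNR}_k\le\frac{P}{(1-z)\,D(z\lambda)}. \tag{7}$$
In particular, for a flat spectrum,
$$\sum_{k\ge0}z^k\,\mathrm{SNR}_k\le\frac1{(1-z)(1-\rho z)}=\sum_{k\ge0}z^k(1+\rho+\dots+\rho^k). \tag{8}$$

*Proof:* Consider Poisson sampling at the rate $s=z\lambda<L$. Let $Y$ be $x(0)$ minus its conditional expectation given all sampling instants and values at this rate. By Lemma 2,
$$m:=E|Y|^2\ge D(s)>0.$$
Expand $Y=\sum_jI_j(y_j)$ at rate $s$, and put $m_j=j!s^{-j}E\|y_j\|^2$. Then $\sum_jm_j=m$.

Take an estimator (2) whose error at rate $\lambda$ is $\varepsilon$. Keep its functions $g_j$, replace each factor $\lambda^{-j}$ by $s^{-j}$, and apply it to the samples of rate $s$. Call the result $\hat x'$. By (3), its error has the same kernels $d_j$ as before.

Since $Y$ is orthogonal to every square-integrable function of the data,
$$m=E\big[(x(0)-\hat x')\overline Y\big]=\sum_{j\le k}j!\,s^{-j}E\langle d_j,y_j\rangle .$$
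Write $j!s^{-j}=(j!\lambda^{-j})^{1/2}(j!s^{-j}z^{-j})^{1/2}$. The Cauchy–Schwarz inequality and (4) give $m^2\le\varepsilon\sum_{j\le k}z^{-j}m_j$. Therefore
$$\frac{m^2}{\varepsilon_k}\le\sum_{j\le k}z^{-j}m_j .$$
The numbers $m_j$ are the same for all $k$. Multiplying by $z^k$ and summing, we obtain
$$m^2\sum_k\frac{z^k}{\varepsilon_k}\le\sum_jm_j\sum_{k\ge j}z^{k-j}=\frac m{1-z}.$$
This proves (7), and (8) follows from Lemma 2. ∎

*Corollary 1:* Let $\rho\ge1$. For every $p$, we have $\liminf_k\varepsilon_k^{1/k}\ge1/\rho$. For a flat spectrum and every $k\ge1$,
$$\mathrm{SNR}_k\le e\,(k+1)\,\rho^k. \tag{9}$$

*Proof:* The sequence $\mathrm{SNR}_k$ is nondecreasing, so the left side of (7) is at least $z^k\mathrm{SNR}_k/(1-z)$. Hence $\varepsilon_k\ge z^kD(z\lambda)$ for every $z<1/\rho$, which gives the first claim. For (9), take $z=k/((k+1)\rho)$. ∎

Thus no spectrum allows a convergence factor better than the one asserted in [1]. We now show that (8) cannot be improved. Let $s_1,\dots,s_N$ be distinct integers whose differences $s_l-s_m$, $l\ne m$, are all distinct; for example, $s_l=M^l$ with an integer $M\ge2$. With $w=L/N$, define
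$$S_N=\bigcup_{l=1}^N\,[3ws_l,\ 3ws_l+w]. \tag{10}$$

*Theorem 2:* Every flat spectrum satisfies $\mathrm{SNR}_k\ge\sum_{n\le k}\rho^n/n!$. The flat spectrum on $S_N$ satisfies
$$\mathrm{SNR}_k\ge\sum_{n=0}^k\rho^n\,e^{-n^3/(2N)}. \tag{11}$$
As $N\to\infty$ with $\rho$ fixed, (8) becomes an equality, and $\mathrm{SNR}_k\to1+\rho+\dots+\rho^k$ for each $k$.

*Proof:* Define the indicator of paths that stay in $S$,
$$W_j(f_0;\xi)=\prod_{i=0}^j\mathbf 1_S(f_0-\xi_1-\dots-\xi_i).$$
Its last factor equals one on $\Omega_j$. Sorting permutations by their last element, we get on $\Omega_j$
$$\mathrm{Sym}\,W_j(f_0;\xi)=\frac1j\sum_l\mathrm{Sym}\,W_{j-1}(f_0;\xi\setminus\xi_l).$$
Fix $n\le k$. In Lemma 3, take $a_j=(-1)^j\mathrm{Sym}\,W_j$ for $j<n$, and $a_j=0$ otherwise. Then every $r_j$ vanishes on $\Omega_j$, except $r_n=(-1)^n\mathrm{Sym}\,W_n$. The error is $P\rho^{-n}\kappa_n$, where
$$\kappa_n=\frac{n!}{L^{n+1}}\int(\mathrm{Sym}\,W_n)^2=\frac1{L^{n+1}}\int W_n\sum_\pi W_n\circ\pi$$
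and $\pi$ runs over the permutations of the $\xi_l$.

This number has a simple meaning. Draw a path $f_0,\dots,f_n$ with independent uniform vertices in $S$. Then $\kappa_n$ is the expected number of orderings of its steps that keep the path, started at $f_0$, inside $S$.

Different values of $n$ occupy different terms of (5). Averaging these choices with weights proportional to $\rho^n/\kappa_n$ therefore gives
$$\mathrm{SNR}_k\ge\sum_{n\le k}\rho^n/\kappa_n .$$
The bound $\kappa_n\le n!$ proves the first claim.

Now let $S=S_N$. The value of a step shows whether it stays within a band. If it does not, the value identifies both the band it leaves and the band it enters.

Suppose that $\ell$ steps stay within a band, and that $c_v$ of the other steps leave band $v$. An admissible ordering is determined by the positions of those $\ell$ steps and by the order of the departures from each band. The number of admissible orderings is thus at most
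$$n^\ell\prod_vc_v!\le n^{\ell+\sum_v(c_v-1)_+}\le n^Q,$$
where $Q$ counts the vertices that lie in a previously visited band. The last inequality holds because each departure from a band after the first requires a return to it.

Given the earlier vertices, $f_i$ lies in a visited band with probability at most $i/N$. Hence
$$\kappa_n\le E\,n^Q\le\prod_{i=1}^n\Big(1+\frac{(n-1)i}N\Big)\le e^{n^3/(2N)},$$
which proves (11).

Finally, (11) and monotone convergence show that the left side of (8) tends to the right side. Applying (11) to all terms of (8) except the $k$-th gives $\limsup_N\mathrm{SNR}_k\le1+\dots+\rho^k$. ∎

This optimum can be reached with one filtering per step, as in (1). It suffices to add the momentum term suggested by the Marchenko–Pastur case [7], [8]:
$$x^{j+1}=x^j+\lambda^{-1}h*\{\psi\,(x-x^j)\}+\rho^{-1}(x^j-x^{j-1}),\qquad x^{-1}=x^0=0. \tag{12}$$

*Theorem 3:* Fix $k\ge1$ and $\rho>1$, and take the flat spectrum on $S_N$ with $s_l=(2k+1)^l$. Let $T\to\infty$ and then $N\to\infty$. The error of $x^k$ in (12) tends to $P\rho^{-k}$. The error of the average $\sum_{j=0}^k\rho^jx^j/\sum_{j=0}^k\rho^j$ tends to the optimal value $P/(1+\rho+\dots+\rho^k)$.

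The proof is deferred to the Appendix.

## IV. Recovery for a Fixed Spectrum

In the limits above, the number of bands grows while $k$ is fixed. We now fix the spectrum and let $k$ grow.

### A. Divergence of the Original Iteration

*Theorem 4:* Let $S$ be a union of $N$ bounded intervals, with any density $p$ on it. Run (1) with its correction multiplied by a real constant $\gamma\neq0$, with or without a fixed momentum term. Then
$$\liminf_{T\to\infty}E|x(0)-x^k(0)|^2\ge P\,k!\,\Big(\frac{\gamma^2}{2N\rho}\Big)^k .$$
In particular, the mean-square convergence asserted in [1, Theorem 2] fails at every rate.

*Proof:* We keep only the term $j=k$ of (4). It comes from the terms of $x^k$ that contain $k$ distinct samples, and momentum does not affect these. As $T\to\infty$, dominated convergence gives, in mean square and up to sign,
$$d_k\to\gamma^k\,\mathrm{Sym}\big[h(-t_1)h(t_1-t_2)\cdots h(t_{k-1}-t_k)\,x(t_k)\big].$$
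By Plancherel's theorem, the expected squared norm of this limit is $\gamma^{2k}\int p(f)\|F_f\|^2df$, where
$$F_f(\xi)=\mathrm{Sym}\,W_k\big(f+\textstyle\sum_l\xi_l;\ \xi\big).$$
For $f\in S$, the function $F_f$ has integral $L^k$ and is supported in $(S-S)^k$. Since $|S-S|\le2NL$, the Cauchy–Schwarz inequality gives $\|F_f\|^2\ge(L/2N)^k$. Multiplying by $k!\lambda^{-k}$ completes the proof. ∎

### B. A Single Band

For one band, a different estimator restores geometric convergence when $\rho>2\sqrt2$. At high rates, however, the factor $1/\rho$ is out of reach.

*Theorem 5:* For a flat spectrum on one interval and every $k\ge1$,
$$\frac{P}{(k+1)^3}\Big(\frac2\rho\Big)^k\le\varepsilon_k\le P\Big(\frac{2\sqrt2}\rho\Big)^k .$$
The upper bound holds for all $\rho>0$, and the lower bound holds for $\rho\ge8$.

After a modulation, we may assume that $S=[0,L]$.

*Proof of the lower bound:* Fix $f_0\in(0,L)$. Put $b_1=f_0$, $b_2=L-f_0$, $n_1=\lfloor k/2\rfloor$ and $n_2=k-n_1$. For $i=1,2$, draw independent uniform points from the simplices
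$$\{\eta\in\mathbb R_+^{n_i}:\ \textstyle\sum_l\eta_l\le b_i\}.$$
Negate the second point, and list all $k$ coordinates in a uniformly random order as $\xi_1,\dots,\xi_k$. Every partial sum lies in $[-b_2,b_1]$, so $(f_0;\xi_1,\dots,\xi_j)\in\Omega_j$ for all $j$.

By exchangeability, (6) gives $Er_j=-Ea_j-Ea_{j-1}$ for $j\ge1$. Hence $\sum_j(-1)^jEr_j=1$ for almost every $f_0$. Let $Z_j$ be the density of $(\xi_1,\dots,\xi_j)$, with $Z_0=1$. The Cauchy–Schwarz inequality yields
$$1\le\Big(\sum_jj!\lambda^{-j}\int\mathbf 1_{\Omega_j}|r_j|^2d\xi\Big)\Big(\sum_j\frac{\lambda^j}{j!}\|Z_j\|^2\Big). \tag{13}$$

It remains to bound the second factor. Deleting $m$ coordinates from a uniform point of an $n$-dimensional simplex of size $b$ leaves the density $n!\,b^{-n}(b-\sum\eta_l)^m/m!$. Its squared norm, divided by $(n-m)!$, equals
$$b^{m-n}\binom{2m}m\frac{n!^2}{(n-m)!\,(n+m)!}\le b^{-n}(4b)^m .$$

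Let $m=k-j$, and suppose that $m_1$ positive and $m_2$ negative coordinates are deleted. There are $j!/((n_1-m_1)!(n_2-m_2)!)$ corresponding sign patterns of $(\xi_1,\dots,\xi_j)$. Each has probability $\binom m{m_1}/\binom k{n_1}$. Therefore
$$\frac{\|Z_j\|^2}{j!}\le\frac{4^m\sum_{m_1+m_2=m}\binom m{m_1}^2b_1^{m_1}b_2^{m_2}}{\binom k{n_1}^2b_1^{n_1}b_2^{n_2}}\le\frac{(8L)^{k-j}}{\binom k{n_1}^2b_1^{n_1}b_2^{n_2}} .$$
For $\lambda\ge8L$, the first factor of (13) is consequently at least $\binom k{n_1}^2b_1^{n_1}b_2^{n_2}/((k+1)\lambda^k)$. Integrating over $f_0$ in (5) gives
$$\varepsilon_k\ge\frac{P\rho^{-k}}{(k+1)^2}\binom k{n_1}\ge\frac{P\,(2/\rho)^k}{(k+1)^3}.\qquad∎$$

*Proof of the upper bound:* We first prescribe an error of pure order $k$, and then show that it belongs to an estimator.

Fix $0<\delta\le1$. Choose smooth functions $\sigma,\chi,\beta_0,\dots,\beta_k$ from $\mathbb R$ to $[0,1]$. We require $\sigma=0$ on $(-\infty,-\delta]$ and $\sigma=1$ on $[\delta,\infty)$. We also require $\chi=1$ on $[0,L]$ and $\chi=0$ outside $[-\delta,L+\delta]$. For $J\subseteq\{1,\dots,k\}$, write $\xi_J=\sum_{l\in J}\xi_l$ and
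$$\sigma_J=\prod_{l\in J}\sigma(\xi_l)\prod_{l\notin J}(1-\sigma(\xi_l)),$$
$$A_J=\sigma\big(\xi_J-f_0-(k+1)\delta\big),\qquad B_J=\sigma\big(f_0-L-\xi_{J^c}-(k+1)\delta\big).$$
Note that $\sum_J\sigma_J=1$. Define
$$r(f_0;\xi)=\chi(f_0)\sum_J\sigma_J\Big[\beta_{|J|}(f_0)(1-A_J)+\big(1-\beta_{|J|}(f_0)\big)(1-B_J)\Big], \tag{14}$$
and put $G_f(\xi)=r(f+\sum_l\xi_l;\xi)$ for $f\in[0,L]$.

The function $G_f$ is smooth and symmetric, with $0\le G_f\le1$ and $G_f(0)=1$. Its support is bounded uniformly in $f$ and $\delta$. Indeed, $\sigma_J$ fixes the signs of the coordinates up to $\delta$, the factor $\chi$ bounds $\xi_J+\xi_{J^c}$, and the bracket bounds one of these two sums.

For $0\le j\le k$, let
$$\phi_j(f;t)=\int G_f(\xi_1,\dots,\xi_j,0,\dots,0)\,e^{-2\pi i\xi\cdot t}d\xi,\qquad H_j(t)=\int\phi_j(f;t)\,dX(f).$$
These kernels decay rapidly in $t$. Moreover, $H_j$ is the integral of $H_k$ over its last $k-j$ variables, and $H_0=x(0)$. Expanding $\nu=\psi/\lambda-1$ gives
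$$(-1)^kI_k(H_k)=x(0)-\sum_{j=1}^k(-1)^{j-1}\binom kj\lambda^{-j}\sum^{\ne}_{t_1,\dots,t_j}H_j(t). \tag{15}$$

We claim that $H_j(t)$ is a linear combination of $x(t_1),\dots,x(t_j)$ when $j\ge1$ and the $t_l$ are distinct. The key identity is
$$\partial_{\xi_1}\cdots\partial_{\xi_j}\,r(f_0;\xi_1,\dots,\xi_j,0,\dots,0)=0\quad\text{on }\Omega_j, \tag{16}$$
where the derivatives are taken at fixed $f_0$.

Since $\sum_J\sigma_J=1$, it suffices to check (16) for the terms $\sigma_JA_J$ and $\sigma_JB_J$. The first depends on a coordinate $l\notin J$ only through $1-\sigma(\xi_l)$. Wherever its mixed derivative is nonzero, we therefore have $|\xi_l|\le\delta$ for all $l\notin J$, and also $\xi_J>f_0+k\delta$. Then $f_0-\sum_l\xi_l<0$, so the point lies outside $\Omega_j$. For the second term, the same argument gives $f_0-\sum_l\xi_l>L$. This proves (16).

Integration by parts turns $\partial_f-2\pi it_l$, acting on $\phi_j$, into $\partial_f-\partial_{\xi_l}$ acting on $G_f$. The latter is $-\partial_{\xi_l}$ acting on $r$. Hence (16) implies
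$$\prod_{l=1}^j(\partial_f-2\pi it_l)\,\phi_j(f;t)=0,\qquad 0\le f\le L.$$
This differential equation has distinct characteristic roots, so $\phi_j(f;t)=\sum_lc_l(t)e^{2\pi ift_l}$ on $[0,L]$. The claim follows. Thus (15) is the error of an estimator of order $k$, and
$$\varepsilon_k\le\frac PL\,k!\,\lambda^{-k}\int_{\Omega_k}r^2 .$$

Put $v=f_0/L$. Let $\delta\to0$, and let $\beta_i$ tend almost everywhere to the indicator of $\{v^i\le(1-v)^{k-i}\}$. Consider the orthant whose positive coordinates form $J$, with $|J|=i$.

Where the limit of $\beta_i$ is one, the limit of $r$ on $\Omega_k$ is supported on $\{\xi_J\le f_0,\ -\xi_{J^c}\le L\}$. Where it is zero, the limit is supported on $\{\xi_J\le L,\ -\xi_{J^c}\le L-f_0\}$. Within the orthant, the relevant set has volume
$$\frac{L^k\min\{v^i,(1-v)^{k-i}\}}{i!\,(k-i)!}.$$
Bounded convergence now gives
$$\varepsilon_k\le P\rho^{-k}\int_0^1\sum_i\binom ki^2\min\{v^i,(1-v)^{k-i}\}\,dv .$$
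Bound the minimum by the geometric mean and apply the Cauchy–Schwarz inequality. The integrand is at most
$$\Big(\sum_i\binom ki^3\Big)^{1/2}\Big(\sum_i\binom kiv^i(1-v)^{k-i}\Big)^{1/2}\le8^{k/2}.\qquad∎$$

## V. Numerical Consequences

In [1], recovery is called reliable at 100 dB, and the oversampling ratios 3 and 7 are singled out. The table evaluates our bounds at these values. The last column uses Theorem 4 with $N=1$ and $\gamma=1$.

| $\rho$ | Order needed for 100 dB, any flat spectrum, by (9) | Least order giving 100 dB on $S_N$, $N$ large | SNR of (1) on one band, for any $k$ |
|---|---|---|---|
| 3 | at least 18 | 21 | at most 18.2 dB |
| 7 | at least 11 | 12 | at most 51.1 dB |

These figures concern Poisson sampling on the whole line, which is the model of the analysis in [1]. They do not contradict its simulations, which use binary masks on finite frames.

## VI. Conclusion

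For estimators of order $k$ from noiseless Poisson samples of a Gaussian signal, the factor $L/\lambda$ asserted in [1] is a limit that no spectrum can beat when $\lambda\ge L$. For flat spectra, the sharp form of this limit is (8). An averaged momentum iteration attains it for each fixed $k$ as the number of scattered bands grows. The original iteration diverges in mean square, and for one flat band with $\rho\ge8$, a loss of a factor two per order is unavoidable.

Two questions remain open. We do not know whether (8) holds term by term for every flat spectrum, which would remove the factor $k+1$ from (9) for fixed $\rho>1$. We also do not know the exact constant between $2$ and $2\sqrt2$ in Theorem 5.

## Appendix

*Proof of Lemma 2:* Let $m_R$ be the minimum error when only the samples in $[-R,R]$ are used. By martingale convergence, $m_R$ decreases to the unrestricted minimum error. Given the sampling instants, the optimal estimator is the orthogonal projection onto the span of the samples, because $x$ is Gaussian.

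Let $\Pi$ project onto the span of the samples in $[-R,T+R]$. On $[0,T]$, use the Karhunen–Loève expansion $x(t)=\sum_i\sqrt{\mu_i}\,\varphi_i(t)U_i$. Stationarity gives
$$T(P-m_R)\le E\int_0^T\|\Pi x(t)\|^2dt=E\sum_i\mu_i\|\Pi U_i\|^2\le\tau s(T+2R)+\sum_i(\mu_i-\tau)_+ .$$
Here we used $\|\Pi U_i\|\le1$ and $\sum_i\|\Pi U_i\|^2\le\operatorname{rank}\Pi$.

We have $\mu_i=\int p|\hat\varphi_i|^2$, and Bessel's inequality gives $\sum_i|\hat\varphi_i(f)|^2\le T$. By Jensen's inequality, $\sum_i(\mu_i-\tau)_+\le T\int(p-\tau)_+$. Dividing by $T$, and letting $T\to\infty$ and then $R\to\infty$, proves the bound.

For $s<L$, positivity follows from $\tau^{-1}\int\min(p,\tau)\to L$ as $\tau\to0$. In the flat case, take $\tau=P/L$. ∎

*Proof of Lemma 3:* Project each $g_j$, at fixed $t$, onto the closed linear span of the signal. An element of this span that is orthogonal to $x(t_1),\dots,x(t_j)$ is independent of them. The projection therefore has the form $\sum_lc_l(t)x(t_l)$. By (3) and (4), projecting does not increase the error. Truncation and dominated convergence then allow us to take the $c_l$ bounded and compactly supported.

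In each term, substitute $\psi/\lambda=\nu+1$ in all variables except the one carrying $x$. The estimators obtained are exactly the sums, over $0\le j<k$, of
$$\int_{\ne}\alpha_j(t;u)\,x(t)\,\frac{\psi(dt)}\lambda\,\nu(du_1)\cdots\nu(du_j)=I_{j+1}\big(\mathrm{Sym}(\alpha_jx)\big)+I_j\Big(\int\alpha_jx\,dt\Big),$$
where $\alpha_j$ is bounded, compactly supported and symmetric in $u$. Put
$$a_j(f_0;\xi)=\int\alpha_j(t;u)\,e^{2\pi i[(f_0-\sum_l\xi_l)t+\xi\cdot u]}\,dt\,du .$$
For the input $e^{2\pi ift}$, the error kernel of order $j$ has Fourier transform $r_j(f+\sum_l\xi_l;\xi)$. Plancherel's theorem turns (4) into the expression in (5).

The map $\alpha_j\mapsto a_j$ is unitary. The expression in (5) is continuous in each $a_j\in L^2$, since the omitted variable in (6) ranges over a set of measure $L$. Hence the infimum may be taken over all of $L^2$. ∎

*Proof of Theorem 3:* Let $\mathcal Ay=\lambda^{-1}h*(w_T\psi y)$. Take $0\le a,b\le k$ with $n=a+b\ge1$. The covariance of $x$ is $(P/L)h$. Group the sampling instants by their coincidences and apply the multivariate Mecke formula [12]. This gives
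$$E\big[\mathcal A^ax(0)\,\overline{\mathcal A^bx(0)}\big]=\frac PL\sum_\pi\lambda^{|\pi|-n}\int_{S^{n+1}}\prod_{V\in\pi}\widehat{w_T^{|V|}}\Big(\sum_{i\in V}(f_i-f_{i-1})\Big)df,$$
where $\pi$ runs over the partitions of $\{1,\dots,n\}$.

Each transformed window is a probability density that concentrates at zero. In the limit, the steps in each block $V$ sum to zero, and this determines $f_{\max V}$ from the earlier vertices. The other $n-|\pi|+1$ vertices are free. Each determined vertex is a linear combination of the free ones with coefficients summing to one, so it almost never falls on a band edge.

By bounded convergence, the limit as $T\to\infty$ is $P\sum_\pi\rho^{|\pi|-n}K_\pi$. Here $K_\pi$ is the probability that all determined vertices lie in $S$ when the free ones are independent and uniform in $S$.

If $\pi$ is noncrossing, it has a block of consecutive indices. The constraint of this block says that the path returns to the vertex at which the block began. Removing the block and repeating shows that $K_\pi=1$.

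Suppose now that $\pi$ is crossing and that all vertices lie in $S_N$. Let $f_i$ lie in band $l_i$. For each block $V$, the integer $\sum_{i\in V}(s_{l_i}-s_{l_{i-1}})$ is a multiple of $2k+1$ of modulus at most $n/3$, so it is zero. As a combination of powers of $2k+1$, it has coefficients of modulus at most $2k$, so all of them vanish. Thus the steps of $V$ enter each band as often as they leave it.

Form a bipartite graph by joining the block containing $i$ to the bands $l_{i-1}$ and $l_i$. The path defines a closed walk of length $2n$ that traverses every edge in both directions. The graph is connected and has at most $n$ edges, so at most $n+1-|\pi|$ bands occur.

If equality held, the graph would be a tree with each edge traversed once in each direction. This is impossible, because a crossing makes the walk travel twice from one block to another. Hence two free vertices share a band, and $K_\pi\le n^2/N$.

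As $N\to\infty$, the normalized moments therefore tend to $\sum_{\pi\text{ noncrossing}}\rho^{|\pi|-n}$. These are the moments of the Marchenko–Pastur law with mean $1$ and variance $1/\rho$. Its orthogonal polynomials, normalized by $q_j(0)=1$, satisfy the classical recurrence
$$q_0=1,\qquad q_1=1-u,\qquad q_{j+1}=(1+\rho^{-1}-u)\,q_j-\rho^{-1}q_{j-1},$$
and have squared norms $\rho^{-j}$.

By (12), $x-x^j=q_j(\mathcal A)x$. In the limit, the errors for $j=0,\dots,k$ are thus orthogonal, with powers $P\rho^{-j}$. Both statements follow. ∎
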